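# A Coding Theorem for Learned Metropolis–Hastings Proposal Means on Product Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-free form of Reinforcement Learning Metropolis–Hastings fixes the proposal noise and learns the proposal mean as a function of the state. We determine how much noise the best mean can tolerate in high dimension. Consider a positive product target $f^{\otimes d}$ with an exponential moment, and product noise $g^{\otimes d}$ with $\log g$ Lipschitz. If $f$ is a mixture of translates of $g$, then for each fixed accuracy some smooth mean function gives polynomial mixing from typical initial states, although the step size does not shrink with $d$. Otherwise every rule for choosing the mean, adaptive or not, needs exponential time. For Laplace noise of scale $h$ the criterion is $f-h^2f''\ge0$. For a standard Gaussian target the critical Laplace scale is $(2\log d)^{-1/2}$, compared with the random walk scale $d^{-1/2}$. The fast chains round the state to a random codebook laid along the edges of an expander graph. The codebook is exponentially large, so the positive results are existence results.

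## 1 Introduction

In high dimension, a Metropolis–Hastings proposal that is not exactly reversible usually has to take very small steps. Each coordinate contributes an error to the log acceptance ratio, and at a fixed step size these errors make acceptance exponentially unlikely.

Wang et al. (2024) introduced *Reinforcement Learning Metropolis–Hastings* (RLMH). The sampler they analyse adds Laplace noise of a fixed scale to a learned function $\phi(x)$ of the current state. They prove ergodicity, report strong performance in low dimension, and observe that all proposals are eventually rejected on their 66-dimensional task. This raises a question about the class of samplers itself: can a good enough mean function compensate for noise that has not been scaled down with the dimension?

This paper answers the question for product targets. Section 2 describes mean functions built from random codes. Section 3 shows that, for targets with an exponential moment and noise with a Lipschitz log-density, polynomial mixing to a fixed accuracy from typical initial states is possible exactly when the noise can be deconvolved from the target. For example, take independent standard logistic coordinates and Laplace noise of fixed scale $h$. The random walk is exponentially slow for every $h$. The best mean function mixes in polynomial time for $h\le1$, and none does for $h>1$.

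### 1.1 Related Work

We first review bounds on the step size (Section 1.1.1) and then the ideas taken from coding theory (Section 1.1.2).

#### 1.1.1 Step Size and Dimension

For regular product targets, the optimal noise scale is of order $d^{-1/2}$ for the random walk (Roberts et al., 1997) and $d^{-1/6}$ for the Langevin proposal (Roberts and Rosenthal, 1998). Non-asymptotic limitations are known for random walks (Andrieu et al., 2022), gradient-based proposals (Lee et al., 2021) and multiproposal schemes (Pozza and Zanella, 2024). These concern proposals of a prescribed form. Crank–Nicolson proposals keep a fixed step size by being exactly reversible for a Gaussian reference measure (Cotter et al., 2013). The sequel to RLMH learns a state-dependent Langevin step size and assesses mixing empirically (Wang et al., 2025).

The closest bound we know of that allows an arbitrary mean function is due to Brown and Jones (2022, Section 5.3). They bound the acceptance probability at $x$ by the supremum of the proposal density divided by the target density at $x$. Applied at the mode of a standard Gaussian with Laplace noise, this rules out scales $h>\sqrt{\pi/2}$. Theorem 4 lowers the boundary to $(2\log d)^{-1/2}$ and shows that it is attained. We know of no earlier construction of the kind given here.

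#### 1.1.2 Coding Meets MCMC

The condition $f=\nu*g$ is the classical condition for tightness of Shannon's lower bound in rate–distortion theory (Berger, 1971; Kostina, 2016). The Laplace case was studied by Tan and Yao (1975). We use random codebooks in the usual way, with Berry–Esseen estimates from finite-blocklength theory (Polyanskiy et al., 2010; Kostina and Verdú, 2012). Placing signal points along curves goes back to Shannon (1949).

An ordinary code does not yield a useful sampler, because its codewords are so far apart that the chain cannot move between them. Our contribution is a code that is sparse enough for proposals to be accepted and connected enough for the chain to mix.

## 2 Methods

The target is $p=f^{\otimes d}$, where $f$ is a positive density on $\mathbb R$. The noise has a density $g$ on $\mathbb R$ with $\log g$ Lipschitz, and we write
$$q_u(x):=\prod_{j=1}^d g(x_j-u_j).$$
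The main case is Laplace noise, $g_h(z):=(2h)^{-1}e^{-|z|/h}$. This is the proposal of Wang et al. (2024) with their matrix $\Sigma$ equal to $h^2I$. Densities are identified with the measures they define.

### 2.1 Mean Policies

A *policy* is a measurable map $\phi:\mathbb R^d\to\mathbb R^d$. Let $P_\phi$ be the Metropolis–Hastings kernel that proposes from $q_{\phi(x)}$ at the state $x$. At stationarity, its accepted moves have density
$$J_\phi(x,y):=\min\{p(x)q_{\phi(x)}(y),\;p(y)q_{\phi(y)}(x)\}.$$
A policy is *regular* if it is smooth and equals the identity outside a compact set. Such a policy is Lipschitz with bounded displacement, as required by Wang et al. (2024, Theorem 2). For $\epsilon\in(0,1)$, the mixing time from a typical initial state is
$$t_\epsilon(\phi):=\inf\Big\{n:\int\|P_\phi^n(x,\cdot)-p\|_{\rm TV}\,p(x)\,dx\le\epsilon\Big\}.$$

Our lower bounds cover a larger class. A *sampler with noise $g$* starts at a fixed $x_0$. At step $n$ it selects a centre $u$ in any way from the past and draws $x^\star_{n+1}\sim q_u$ with fresh noise. It then sets $x_{n+1}$ to $x_n$ or $x_{n+1}^\star$ by any rule. This includes RLMH with any reward, network and learning rate.

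**Example 1 (Random walk).** For $\phi(x)=x$ and symmetric $g$, the mean acceptance probability satisfies
$$\iint J_\phi\le\Big(\iint\sqrt{f(x)f(y)}\,g(x-y)\,dx\,dy\Big)^d .$$
The base is strictly less than one by Cauchy–Schwarz. Hence $t_\epsilon$ grows exponentially for fixed $f$ and $g$.

**Example 2 (Randomised mean).** Suppose $p=\int q_u\,\mu(du)$. Drawing $u$ from its posterior given $x$, and then drawing $y\sim q_u$, preserves $p$ without rejection (Tanner and Wong, 1987). This is not available to a policy, which must attach a single centre to each state.

### 2.2 Policies from Codes

Suppose $f=\nu*g$ for a probability measure $\nu$. Let $U\sim\nu$, and let $X-U\sim g$ be independent of $U$. Define
$$\iota:=\log\frac{g(X-U)}{f(X)},\qquad \kappa(u):=\mathbb E[\iota\mid U=u],\qquad \lambda:=d\,\mathbb E\iota\ge0,\qquad \mu:=\nu^{\otimes d}.$$
The construction has three ingredients, which we first describe informally.

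**Cells.** Each codeword $u$ is given a cell of states on which $q_u\ge e^\lambda p$, and $\phi$ maps the cell to $u$. Within a cell, $J_\phi(x,y)\ge e^\lambda p(x)p(y)$. Cells of probability $e^{-\lambda}/\mathrm{poly}(d)$ therefore give inverse-polynomial acceptance probabilities.

**Routes.** Independent codewords are joined by sequences of intermediate codewords, each close enough to the next for the chain to pass between their cells.

**Graph.** Routes use up the available probability, so only a few can start at each codeword. We place them on the edges of a cubic expander.

In the following definition $\nu$ and $g$ may depend on $d$, and implied constants are uniform in $d,s,t$.

**Definition 1 (Route).** Let $L,m$ be positive integers with $L\le\min\{d,m\sqrt d\}$, and let $b\ge0$. An *$(L,m,b)$-route* is a sequence $u_0,\dots,u_L\in\mathbb R^d$ that is a measurable function of two i.i.d. *seeds* $\xi,\xi'$. Each $u_t$ has law $\mu$, the point $u_0$ is a function of $\xi$, and $u_L$ is the same function of $\xi'$. In addition:

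1. *(short steps)* $\mathbb E\,q_{u_t}(\{q_{u_s}<e^{-b}q_{u_t}\})=O(d^{-2})$ when $|s-t|=1$.
2. *(separation)* $\mathbb E\int\sqrt{q_{u_s}q_{u_t}}\le d^{-3}$ when $|s-t|\ge m$.
3. *(constant rate)* $\mathbb E\max_t|\sum_j\kappa(u_{t,j})-\lambda|=O(\sqrt d)$.

### 2.3 From Codes to Mixing Times

The construction produces a set $\mathcal C$ and a map $\phi_0$ on $\mathcal C$ such that, for all bounded measurable $F$ and $G$,
$$\min_{c\in\mathbb R}\int_{\mathcal C}(F-c)^2p\;\le\;K\iint_{\mathcal C\times\mathcal C}(F(x)-G(y))^2J_{\phi_0}(x,y)\,dx\,dy.\tag{1}$$
Using two functions controls both ends of the spectrum, so the chain need not be made lazy.

**Lemma 1 (Mixing).** *Suppose that (1) holds with $K\ge1$, that $p(\mathcal C)\ge1-\epsilon/4$, and that $\|q_0\|_\infty\le e^Rp$ on $\mathcal C$ for some $R\ge1$. Then some regular policy satisfies $t_\epsilon(\phi)\le C_\epsilon K(R+\log K)$, where $C_\epsilon$ depends only on $\epsilon$.*

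Appendix A.1 gives the proof.

## 3 Theoretical Assessment

We begin with the general construction. Asymptotic notation refers to $d\to\infty$ with the accuracy fixed.

**Theorem 1 (Connected codes).** *Let $f=\nu*g$, where $\nu$ and $g$ may depend on $d$. Suppose that an $(L,m,b)$-route exists and that, for constants $v,B\in(0,\infty)$ and all large $d$,*
$$\mathbb E\operatorname{Var}(\iota\mid U)\ge v,\qquad \mathbb E\operatorname{Var}(\iota\mid X)\ge v,\qquad\mathbb E|\iota-\mathbb E\iota|^{12}\le B.\tag{2}$$
*Let $\Omega\subset\mathbb R^d$ satisfy $p(\Omega^c)=O(d^{-2})$, and fix $\eta\in(0,1)$. Then for all large $d$ there are a set $\mathcal C\subset\Omega$ with $p(\mathcal C)\ge1-\eta$, and a map $\phi_0$ taking finitely many values, for which (1) holds with*
$$K=O\big(e^bL^2m\sqrt d\big).$$

This is proved in Appendix A.2. Informally, $L^2$ moves are needed to diffuse along a route, and each move takes $e^bm\sqrt d$ proposals. A route that changes one coordinate at a time is enough for our main result.

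**Theorem 2 (Dichotomy).** *Fix a positive density $f$ and a density $g$ with $\log g$ Lipschitz.*

*(i) Suppose $f$ is not of the form $\nu*g$ for a probability measure $\nu$. Then there is $c=c(f,g)>0$ such that every sampler with noise $g$ satisfies*
$$\|\mathrm{Law}(x_n)-p\|_{\rm TV}\ge1-(n+1)e^{-cd}\qquad\text{for all }d,\ n,\ x_0.$$

*(ii) Suppose $f=\nu*g$ and $\int e^{s|x|}f(x)\,dx<\infty$ for some $s>0$. Then there is $k=k(f,g)$ such that, for each fixed $\epsilon$, there are regular policies $\phi_d$ with $t_\epsilon(\phi_d)=O(d^k)$.*

The proof is in Appendix A.3. For Laplace noise the criterion is explicit, and a shorter route gives a universal exponent. Define
$$h_\star:=\sup\{h\ge0:\ f-h^2f''\ge0\text{ as a distribution}\}.$$

**Theorem 3 (Critical Laplace scale).** *Fix a positive density $f$ with an exponential moment, and let $g=g_h$ with $h>0$ fixed. Then case (i) of Theorem 2 holds for $h>h_\star$, and case (ii) holds for $h\le h_\star$. If $f$ is log-concave and $h<h_\star$, then for each fixed $\epsilon$ there are regular policies with*
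$$t_\epsilon(\phi_d)=O(d^{5/2}\log^2d).$$

See Appendix A.4 for the proof. In the last case it gives (1) with $K=O(d^{3/2}\log^2d)$, and the remaining factor $d$ is the cost of starting from a point. The standard logistic density satisfies $f''=f(1-6f)$, so it has $h_\star=1$.

A Laplace mixture has a Lipschitz log-density. The light-tailed product targets covered by the ergodicity theorem of Wang et al. (2024) therefore all have $h_\star=0$. For them the scale must tend to zero, but the Gaussian case shows that it may do so very slowly.

**Theorem 4 (Gaussian threshold).** *Let $p=\mathcal N(0,I_d)$ and $g=g_h$, where $h=(a\log d)^{-1/2}$ for a fixed $a>0$.*

*(i) If $a<2$, then every sampler with noise $g$ satisfies, uniformly in $n$ and $x_0$,*
$$\|\mathrm{Law}(x_n)-p\|_{\rm TV}\ge1-(n+2)\exp\big(-d^{\,1-a/2-o(1)}\big).$$

*(ii) If $a\ge2$, then for each fixed $\epsilon$ there are regular policies with $t_\epsilon(\phi_d)=O(d^{5/2+3/a}\log^{9/2}d)$.*

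Appendix A.5 contains the proof. Finally, Wang et al. (2024) set $\Sigma$ to an estimate of the target covariance. When this estimate is exact, the noise is too large for every target, with or without product structure.

**Proposition 1 (Covariance-matched noise).** *There is an absolute constant $c>0$ with the following property. Let $p$ be any density on $\mathbb R^d$ with covariance $\Sigma$. Consider any sampler as in Section 2.1, with proposals $q_u(y)\propto\exp(-\|\Sigma^{-1/2}(y-u)\|_1)$. Then $\|\mathrm{Law}(x_n)-p\|_{\rm TV}\ge\frac13-ne^{-cd}$.*

The short proof is in Appendix A.6.

## 4 Discussion

For the product targets considered here, choosing the proposal mean can turn exponential mixing into polynomial mixing, and deconvolution determines exactly when. Beyond the threshold, no change of reward, architecture or training method helps. Proposition 1 shows that covariance-matched Laplace noise must be reduced if RLMH is to scale.

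The positive results have several limits. The policies depend on $\epsilon$ and use exponentially many codewords, and we do not show that a policy gradient can find them. Inequality (1) holds on a set of high probability and gives no spectral gap on the whole space. The exponents are not claimed to be optimal, and they are worse than those of a random walk whose scale may be tuned freely. It remains open whether structured codes can reach the same threshold with a mean function computable in polynomial time.

# Appendices

Appendices A.1–A.6 prove the results in the order stated. Three auxiliary lemmas are collected in Appendix A.7.

## A Proofs

### A.1 Proof of Lemma 1

Let $\bar p$ be $p$ conditioned on $\mathcal C$. Let $\bar P$ be the chain on $\mathcal C$ that moves from $x$ with density $J_{\phi_0}(x,y)1_{\mathcal C}(y)/p(x)$ and otherwise stays at $x$. It is reversible for $\bar p$. Taking $G=\bar PF$ in (1) gives
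$$\operatorname{Var}_{\bar p}F\le K(\operatorname{Var}_{\bar p}F-\operatorname{Var}_{\bar p}\bar PF),$$
so $\bar P$ contracts variances by the factor $1-1/K$.

Let $\alpha(x)$ be the probability of moving from $x$. Taking $F=G=1_A$ gives $p(A)(1-\bar p(A))\le2K\int_A\alpha p$. Since $A$ can have arbitrarily small probability, $\alpha\ge1/(2K)$ almost everywhere. From any such $x$, the destination of the first move is independent of its time and has density at most $2Ke^R$ relative to $\bar p$. Splitting according to whether this move occurs within $n$ steps,
$$\|\bar P^{2n}(x,\cdot)-\bar p\|_{\rm TV}\le\big(1+\sqrt{2Ke^R}\big)e^{-n/(2K)}.$$
This is at most $\epsilon/4$ at some time $n_0=2n\le C_\epsilon K(R+\log K)$.

Extend $\phi_0$ to $\mathcal C^c$ by a constant $z$. The density $g$ is bounded and vanishes at infinity. By dominated convergence, $\iint_{\mathcal C\times\mathcal C^c}J_{\phi_0}\to0$ as $\|z\|\to\infty$. Moreover,
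$$\|J_\phi-J_{\phi_0}\|_{L^1}\le2\int\|q_{\phi(x)}-q_{\phi_0(x)}\|_{L^1}\,p(x)\,dx .$$
Translation is continuous in $L^1$, and every policy is a limit in $p$-probability of regular policies. We can therefore choose $z$, and then a regular $\phi$, such that
$$\int_{\mathcal C}\|P_\phi(x,\cdot)-\bar P(x,\cdot)\|_{\rm TV}\,p(x)\,dx\le\frac{\epsilon}{4n_0}.$$
Write $P_\phi^{n_0}-\bar P^{n_0}=\sum_{j<n_0}\bar P^j(P_\phi-\bar P)P_\phi^{n_0-j-1}$. By invariance of $\bar p$, the same integral for the $n_0$-step kernels is at most $\epsilon/4$. Initial states outside $\mathcal C$, and the distance $\|\bar p-p\|_{\rm TV}$, each contribute at most $\epsilon/4$. Hence $t_\epsilon(\phi)\le n_0$. ∎

### A.2 Proof of Theorem 1

Put
$$i(x,u):=\log\frac{q_u(x)}{p(x)},\qquad \mathcal B(u):=\{x:i(x,u)\ge\lambda\},\qquad\beta:=e^{-\lambda}d^{-1/2}.$$
Constants will be chosen in the order $A_1,M,\delta,A_2,K_0$, after which $d$ is taken large.

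*Step 1: Sizes of balls.* Let $(\mathbf U,\mathbf X)$ consist of $d$ independent copies of $(U,X)$, and let $W=i(\mathbf X,\mathbf U)-\lambda$. Given either $\mathbf U=u$ or $\mathbf X=x$, the variable $W$ is a sum of $d$ independent terms. By a change of measure,
$$p(\mathcal B(u))=e^{-\lambda}\,\mathbb E[e^{-W}1_{W\ge0}\mid\mathbf U=u],\qquad \mu\{u:x\in\mathcal B(u)\}=e^{-\lambda}\,\mathbb E[e^{-W}1_{W\ge0}\mid\mathbf X=x].\tag{3}$$

Call $u$, or $x$, *typical* if the corresponding conditional law satisfies the hypotheses of Lemma 2 with $v_0=v/2$ and $B_0=8B^{1/4}+1$. The conditional variances of the terms are i.i.d. across coordinates, as are their conditional third absolute central moments. By (2), both have bounded fourth moments. The fourth-moment inequality for sums shows that $\mathbf U$ and $\mathbf X$ are typical with probability $1-O(d^{-2})$.

Call a typical point *$A$-central* if the conditional mean of $W$ lies in $[-A\sqrt d,A\sqrt d]$. By Lemma 2, each quantity in (3) is at most $C_0\beta$ at typical points and at least $c(A)\beta$ at $A$-central points.

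*Step 2: Candidate cells.* Given a route, set $S_t=\emptyset$ if $u_t$ is not typical. Otherwise let $S_t$ be the set of typical $x\in\Omega\cap\mathcal B(u_t)$ such that
$$i(x,u_s)\ge\lambda-b\ \text{ for }|s-t|=1,\qquad x\notin\mathcal B(u_s)\ \text{ for }|s-t|\ge m.\tag{4}$$
Then $p(S_t)\le C_0\beta$, and each $x$ lies in at most $m$ of the sets $S_t$. We claim that
$$\mathbb E\,p(\mathcal B(u_t)\setminus S_t)=O(e^{-\lambda}d^{-2})=O(\beta d^{-3/2}).\tag{5}$$

On $\mathcal B(u_t)$ we have $p\le e^{-\lambda}q_{u_t}$, and also $\mathbb Eq_{u_t}=p$. This accounts for atypical $u_t$, atypical $x$ and $x\notin\Omega$. If the first condition in (4) fails at $x\in\mathcal B(u_t)$, then $q_{u_s}(x)<e^{-b}q_{u_t}(x)$, and the short-steps property applies. Finally, $p\le e^{-\lambda}\sqrt{q_{u_s}q_{u_t}}$ on $\mathcal B(u_s)\cap\mathcal B(u_t)$. Summing the separation bound over at most $d$ values of $s$ proves (5).

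*Step 3: The codebook.* Let $M\ge12$. Take a graph from Lemma 3 whose edge set $\mathcal E$ satisfies
$$Mm\le N\beta\le2Mm,\qquad N:=(L+1)|\mathcal E|.\tag{6}$$
This is possible because $Mm/(\beta(L+1))\ge M/2\ge6$. Put independent seeds at the vertices, orient the edges, and give each edge the route determined by its two seeds. A *node* is a pair $k=(e,t)$ with $e\in\mathcal E$ and $0\le t\le L$. It has a codeword $u_k$ and a candidate cell $S_k$.

Let $Y_e(x)\le m$ count the candidate cells on $e$ that contain $x$, and let $Y=\sum_eY_e$. Each $Y_e(x)$ is independent of $Y_{e'}(x)$ for all but five edges $e'$, including $e$ itself. Hence
$$\operatorname{Var}Y(x)\le5m\,\mathbb EY(x),\tag{7}$$
and the same holds for the sum over any subset of the edges.

Split each atom of the finite algebra generated by the $S_k$. Since $p$ is non-atomic, this gives disjoint *cells* $V_k\subset S_k$ with
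$$\pi_k:=p(V_k)=\int_{S_k}\frac{p}{Y\vee m}.$$
They satisfy
$$\pi_k\le\frac{2C_0M}{N},\qquad\sum_k\pi_k\ge p(\{Y\ge m\}).\tag{8}$$

*Step 4: The cells cover most of the target.* By Chebyshev's inequality, choose $A_1$ so that the $A_1$-central points $x$ have probability at least $1-\eta/20$. For these points,
$$\mathbb EY(x)\ge c(A_1)N\beta-\sum_k\mathbb P(x\in\mathcal B(u_k)\setminus S_k).$$
By (5), the last sum has $p$-integral $o(N\beta)$. Thus $\mathbb EY(x)\ge c(A_1)Mm/2$ outside a set of probability $\eta/20+o(1)$.

Fix $M\ge12$ with $c(A_1)M\ge800/\eta$. Outside that set, (7) gives
$$\mathbb P(Y(x)<m)\le\frac{40}{c(A_1)M}\le\frac{\eta}{20}.$$
So $\mathbb E\,p(\{Y<m\})\le\eta/8$ for large $d$. By Markov's inequality and (8), with probability at least $3/4$,
$$\sum_k\pi_k\ge1-\eta/2.\tag{9}$$

*Step 5: Most edges conduct.* With $C_1,\delta_1$ from Lemma 3, fix $\delta\in(0,\delta_1]$ such that $2C_0MC_1\delta\le\eta/2$. Fix an edge $e$. By the constant-rate property, Step 1 and $L\le d$, we can choose $A_2$ so that all codewords on $e$ are $A_2$-central with probability at least $1-\delta/16$. By (5) and a union bound, with probability at least $1-\delta/8$,
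$$p(S_k)\ge c(A_2)\beta/2\qquad\text{for all nodes }k\text{ of }e.\tag{10}$$

Condition on the two seeds of $e$, and suppose that (10) holds. Jensen's inequality gives
$$\pi_k^{-2}\le p(S_k)^{-3}\int_{S_k}(Y\vee m)^2p .$$
Here $Y\vee m\le5m+Y'$, where $Y'$ is the sum over edges with no endpoint in common with $e$. The variable $Y'$ is independent of the conditioning. Every $x\in S_k$ is typical, so $\mathbb EY'(x)\le C_0N\beta=O(m)$. Then (7) gives $\mathbb EY'(x)^2=O(m^2)$. The conditional expectation of $\pi_k^{-2}$ is therefore $O(m^2/\beta^2)=O(N^2)$.

By Markov's inequality there is a constant $K_0$ such that, with probability at least $1-\delta/4$,
$$\sum_{t=0}^L\pi_{(e,t)}^{-2}\le K_0LN^2.\tag{11}$$
With probability at least $3/4$, at most $\delta|\mathcal E|$ edges violate (11). Fix seeds for which both this event and (9) hold.

Mark the edges that violate (11), and let $\mathcal E'$ be the set given by Lemma 3. From now on keep only the nodes of edges in $\mathcal E'$. Let $\mathcal C$ be the union of their cells, and set $\phi_0=u_k$ on $V_k$. By (8), (9) and the choice of $\delta$, we have $p(\mathcal C)\ge1-\eta$.

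*Step 6: Inequality (1).* Write $k\sim l$ if the nodes are consecutive on an edge, or are distinct end nodes at a common vertex. In the second case $u_k=u_l$. Each node has at most three neighbours. If $k=l$ or $k\sim l$, then for $x\in V_k$ and $y\in V_l$, the definition of the candidate cells gives
$$J_{\phi_0}(x,y)=p(x)p(y)\,e^{\min\{i(y,u_k),\,i(x,u_l)\}}\ge e^{\lambda-b}p(x)p(y).$$

Let $\mathcal D$ be $e^{b-\lambda}$ times the double integral in (1). Let $F_k,G_k$ be the $p$-averages of $F,G$ over $V_k$, and put $w_k=\int_{V_k}(F-F_k)^2p$. Then
$$\iint_{V_k\times V_l}(F(x)-G(y))^2p(x)p(y)\,dx\,dy\ge\pi_lw_k+\pi_k\pi_l(F_k-G_l)^2 .$$
For $k\sim l$, labelled so that $\pi_k\le\pi_l$, we also have
$$\pi_k\pi_l(F_k-F_l)^2\le2\pi_k\pi_l(F_k-G_l)^2+2\pi_l^2(F_l-G_l)^2 .$$
Summing over nodes, and over unordered pairs of neighbours, gives
$$\sum_k\pi_kw_k\le\mathcal D,\qquad\sum_{k\sim l}\pi_k\pi_l(F_k-F_l)^2\le6\mathcal D.\tag{12}$$

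If $e,e'\in\mathcal E'$ share a vertex, their nodes form a path. By (11), the sum of $1/(\pi_k\pi_l)$ over consecutive nodes of this path is at most $2K_0LN^2$. Let $\Delta_{ee'}$ be the oscillation of $F_k$ on the path. Each pair $k\sim l$ lies on at most four such paths, so Cauchy–Schwarz and (12) give
$$\sum_{e\sim e'}\Delta_{ee'}^2\le48K_0LN^2\,\mathcal D .$$

Apply Lemma 3 with $z_e=F_{(e,0)}$. Every edge of $\mathcal E'$ meets another, so for some $c$,
$$\sum_k(F_k-c)^2=O(L)\sum_{e\sim e'}\Delta_{ee'}^2=O(L^2N^2)\,\mathcal D .$$
We have $\pi_k=O(1/N)$ by (8) and $1/\pi_k=O(\sqrt LN)$ by (11). Using (12) once more,
$$\int_{\mathcal C}(F-c)^2p=\sum_kw_k+\sum_k\pi_k(F_k-c)^2=O(L^2N)\,\mathcal D .$$
Since $Ne^{-\lambda}=O(m\sqrt d)$ by (6), this is (1) with the stated $K$. ∎

### A.3 Proof of Theorem 2

*Part (i).* The state $x_n$ is either $x_0$ or one of the first $n$ proposals. Testing on $D\setminus\{x_0\}$ gives, for any measurable set $D$,
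$$\|\mathrm{Law}(x_n)-p\|_{\rm TV}\ge p(D)-n\sup_uq_u(D).\tag{13}$$

Consider the measures $\nu*g$, where $\nu$ ranges over sub-probability measures. They form a convex, weak-* compact subset of the dual of $C_0(\mathbb R)$, because convolution with an integrable function preserves $C_0(\mathbb R)$. This set does not contain $f$, since $f=\nu*g$ would force $\nu$ to have mass one. The Hahn–Banach theorem gives $\psi\in C_0(\mathbb R)$ and $\delta>0$ with
$$\int\psi f\ge2\delta+\int\psi(x)g(x-u)\,dx\qquad\text{for all }u\in\mathbb R.$$
Let $D=\{x:d^{-1}\sum_j\psi(x_j)\ge\int\psi f-\delta\}$. Hoeffding's inequality gives $p(D^c)\le e^{-cd}$ and $q_u(D)\le e^{-cd}$ for every $u\in\mathbb R^d$. Now apply (13).

*Part (ii).* By Fubini's theorem, $\nu$ and $g$ inherit an exponential moment from $f$. The function $\log f$ is Lipschitz because $\log g$ is. Hence $\iota$ has moments of all orders. For a large constant $C$, the set $\Omega=\{\|x\|_1\le Cd\}$ has $p(\Omega^c)=O(d^{-2})$, and on it we may take $R=O(d)$ in Lemma 1.

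If $\nu$ is a point mass, a constant policy has $J=p\otimes p$. Then (1) holds on $\Omega$ with $K=2$, and Lemma 1 finishes the proof.

Otherwise, suppose one of the first two expectations in (2) were zero. Then $g(x-u)/f(x)$ would depend on only one argument, $\nu\otimes f$-almost everywhere. It integrates to one in each argument, so it would equal one. This is impossible, since distinct translates of $g$ are distinct. Thus (2) holds.

Take seeds $\xi,\xi'\sim\mu$ and put
$$u_t=(\xi_1',\dots,\xi_t',\xi_{t+1},\dots,\xi_d),\qquad L=d,\qquad m=d+1 .$$
Separation is vacuous. We have $|\log(q_{u_t}/q_{u_{t-1}})|\le\mathrm{Lip}(\log g)|\xi_t-\xi_t'|$, so the exponential moment gives short steps with $b=k_0\log d$ for some $k_0=k_0(f,g)$. The quantity $\sum_j\kappa(u_{t,j})-\lambda$ is the sum of two partial sums of centred i.i.d. variables with finite variance. Doob's inequality therefore gives the constant-rate property.

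Theorem 1 with $\eta=\epsilon/4$ yields $K=O(d^{k_0+7/2})$. Lemma 1 gives the result with $k=k_0+9/2$. ∎

### A.4 Proof of Theorem 3

The Fourier transform of $g_h$ is $(1+h^2s^2)^{-1}$. So $f=\nu*g_h$ forces $\nu=\nu_h:=f-h^2f''$. Conversely, if $\nu_h\ge0$ then it is a measure, testing against dilated cut-off functions shows that it has mass one, and $f=\nu_h*g_h$. The set of admissible values of $h^2$ is closed, convex and contains zero. It is bounded because $2h^2$ cannot exceed the variance of $f$. This proves the first assertion.

Now let $f$ be log-concave and $h<h_\star$. With $\vartheta=1-h^2/h_\star^2$,
$$\nu:=\nu_h=\vartheta f+(1-\vartheta)\nu_{h_\star}\ge\vartheta f.$$
In particular $\nu$ is not a point mass. Hence (2) holds as in Appendix A.3, and $\omega>0$ in Lemma 4.

Let $\Psi$ and $\Phi$ be the distribution functions of $f$ and of $\mathcal N(0,1)$, and let $T$ be as in Lemma 4. Log-concavity makes $f/\Psi$ non-increasing and $f/(1-\Psi)$ non-decreasing. So $f\ge c\min\{\Psi,1-\Psi\}$ for some $c>0$. Symmetry of $g_h$ gives
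$$\Psi(u)\ge\tfrac12\nu((-\infty,u]),\qquad1-\Psi(u)\ge\tfrac12\nu([u,\infty)).$$
It follows that $f(T(z))\ge\frac c2\Phi(-|z|)$. For $z<z'$, unimodality of $f$ gives
$$\Phi(z')-\Phi(z)\ge\nu\big((T(z),T(z'))\big)\ge\vartheta\,(T(z')-T(z))\min\{f(T(z)),f(T(z'))\}.$$
Thus $T$ is locally Lipschitz, with $T'(z)\le C\,\Phi'(z)/\Phi(-|z|)\le C'(1+|z|)$.

Since $\kappa$ is $1/h$-Lipschitz, Lemma 4 applies with constant $\Lambda$. Take $\Omega$ as in Appendix A.3. Theorem 1 gives $K=O(d^{3/2}\log^2d)$, and Lemma 1 with $R=O(d)$ completes the proof. ∎

### A.5 Proof of Theorem 4

Put $r=1/h=\sqrt{a\log d}$.

*Part (i).* Let $n_1(x)$ and $n_2(x)$ count the coordinates of $x$ in $[r,\infty)$ and $[r+1,\infty)$ respectively. Set $\tau_1=d\,\Phi(-r)$ and $\tau_2=e^{-r}\tau_1=d^{1-a/2-o(1)}$, and let
$$D=\{n_1\ge0.9\,\tau_1,\ n_2\le0.7\,\tau_2\}.$$
Under $p$ we have $\mathbb En_1=\tau_1$ and $\mathbb En_2\le e^{-1/2}\tau_2<0.61\,\tau_2$, because $f(x+1)/f(x)=e^{-x-1/2}$. Chernoff's bounds give $p(D^c)\le2e^{-c\tau_2}$ for an absolute $c>0$.

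Under any $q_u$ we have $\mathbb En_2\ge e^{-r}\mathbb En_1$, because $g_h(z+1)\ge e^{-r}g_h(z)$. So either $\mathbb En_1\le0.8\,\tau_1$ or $\mathbb En_2\ge0.8\,\tau_2$. In both cases Chernoff's bounds give $q_u(D)\le e^{-c\tau_2}$, after reducing $c$ if necessary. Now apply (13).

*Part (ii).* We build the code for a nearby Laplace mixture and then transfer it. Consider the Huber density
$$\tilde f=e^{-\psi}/Z,\qquad\psi(x)=\tfrac12x^2-\tfrac12(|x|-r)_+^2 .$$
It is continuously differentiable, and differentiating twice gives
$$\nu:=\tilde f-h^2\tilde f''=Z^{-1}(1+h^2-h^2u^2)\,e^{-u^2/2}\,1_{|u|<r}\ge0 .$$
Thus $\tilde f=\nu*g_h$. For $a\ge2$ and large $d$ we have $\int_{|x|>r}e^{-\psi}=2he^{-r^2/2}\le1/d$. Hence $1\le Z/\sqrt{2\pi}\le1+1/d$.

We check (2) and the hypotheses of Lemma 4 for $\tilde f$. Caffarelli's (2000) contraction theorem says that the monotone map from $\mathcal N(0,1)$ to a law with log-concave density relative to it is 1-Lipschitz. So $T$ is 1-Lipschitz, $|T(z)|\le|z|$ by symmetry, and we may take $\Lambda=r$. Write $X=U+hW$ with $W\sim g_1$. Then
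$$\iota=-|W|+\psi(U+hW)+\text{constant}.$$
Since $0\le\psi(x)\le x^2/2$, the twelfth central moment of $\iota$ is bounded. Since $|\psi'(x)|\le|x|$, we have $|\kappa'(u)|\le|u|+h$, which gives the required bound on $(\kappa\circ T)'$.

As $d\to\infty$, the density of $\nu$ stays bounded and converges locally uniformly to the standard normal density. Given $U=u$, the variance of $\iota$ tends to $\operatorname{Var}|W|=1$. Given $X=x$, the density of $W$ is proportional to $e^{-|w|}\nu(x-hw)$, so the variance of $\iota$ again tends to one by dominated convergence. Fatou's lemma now gives (2). Finally $\omega\to1$, since $|U-U'|/h\to\infty$ in probability.

Let $\tilde p=\tilde f^{\otimes d}$, and define
$$S(x)=\frac1h\sum_j(|x_j|-r)_+,\qquad\Omega=\{S\le\sqrt6\log d\}.$$
Under $\tilde p$, each term of $S$ is non-zero with probability at most $1/d$, and is then standard exponential. Therefore $\mathbb Ee^{5S/6}\le(1+5/d)^d\le e^5$. Since $5\sqrt6/6>2$, we get $\tilde p(\Omega^c)=O(d^{-2})$. Theorem 1 with $\eta=\epsilon/(4e)$ gives a set $\mathcal C\subset\Omega$ on which (1) holds for $\tilde p$, with constant $\tilde K=O(d^{3/2}\log^{7/2}d)$.

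We have $p\le e\,\tilde p$ everywhere, and on $\Omega$,
$$p\ge e^{-h^2S^2/2}\,\tilde p\ge d^{-3/a}\,\tilde p .$$
Thus $p(\mathcal C)\ge1-\epsilon/4$. On $\mathcal C\times\mathcal C$, the function $J_{\phi_0}$ for $p$ is at least $d^{-3/a}$ times the one for $\tilde p$. So (1) holds for $p$ with $K=e\,d^{3/a}\tilde K$. On $\Omega$ all coordinates are $O(\sqrt{\log d})$, so Lemma 1 applies with $R=O(d\log d)$. ∎

### A.6 Proof of Proposition 1

After an affine change of variables, $p$ has mean zero and identity covariance, and the noise is $g_1$. The ball $D=\{\|x\|^2\le3d/2\}$ has $p(D)\ge1/3$ by Markov's inequality. Under a symmetric log-concave density, translating a symmetric convex set cannot increase its probability (Anderson, 1955). Hence $q_u(D)\le q_0(D)$. The density $g_1$ has second moment $2$, so Chernoff's lower-tail bound gives $q_0(D)\le e^{-cd}$. Now apply (13). ∎

### A.7 Auxiliary Lemmas

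The first lemma is a standard estimate. Its upper bound is essentially Lemma 47 of Polyanskiy et al. (2010).

**Lemma 2 (Tilted tail).** *Let $W$ be a sum of $d$ independent variables. Suppose their variances sum to at least $v_0d$ and their third absolute central moments sum to at most $B_0d$. Then*
$$\mathbb E[e^{-W}1_{W\ge0}]\le C_0d^{-1/2}.$$
*If also $|\mathbb EW|\le A\sqrt d$ and $d\ge d_0(A)$, the expectation is at least $c(A)d^{-1/2}$. The constants are positive and otherwise depend only on $v_0$ and $B_0$.*

*Proof.* Hölder's inequality gives $\operatorname{Var}W\le B_0^{2/3}d$. By the Berry–Esseen theorem, the probability of any interval differs from its normal approximation by at most $Cd^{-1/2}$. Every unit interval therefore has probability $O(d^{-1/2})$, and summing over $[j,j+1)$ for $j\ge0$ gives the upper bound.

If $|\mathbb EW|\le A\sqrt d$, the normal density is at least $c'(A)d^{-1/2}$ on $[0,\sqrt d]$. With $w=(C+1)/c'(A)$ and $d\ge w^2$, we get $\mathbb P(0\le W\le w)\ge d^{-1/2}$. Take $c(A)=e^{-w}$. ∎

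The second lemma uses the usual pruning argument for expanders with faults; see Bagchi et al. (2006). Write $e\sim e'$ for distinct edges that share a vertex.

**Lemma 3 (Pruned expanders).** *There are absolute constants $C_1,\delta_1>0$ with the following property. For each multiple of three $\ell\ge6$ there is a simple cubic graph with $\ell$ edges such that, whenever at most $\delta\ell$ edges are marked and $\delta\le\delta_1$, some connected set $\mathcal E'$ of unmarked edges satisfies $|\mathcal E'|\ge(1-C_1\delta)\ell\ge\ell/2$ and*
$$\min_c\sum_{e\in\mathcal E'}(z_e-c)^2\le C_1\sum_{e\sim e'\text{ in }\mathcal E'}(z_e-z_{e'})^2\qquad\text{for all }z\in\mathbb R^{\mathcal E'}.$$

*Proof.* For every even order of at least four there is a simple cubic graph whose Laplacian spectral gap exceeds an absolute positive constant (Friedman, 2008, for large orders; any connected cubic graph otherwise). Its line graph $\mathcal H$ is 4-regular. Every Laplacian eigenvalue of $\mathcal H$ other than $6$ is one of the original graph, with the same multiplicity. So, for an absolute $\gamma>0$, each vertex set $D$ of $\mathcal H$ has at least $\gamma\min\{|D|,\ell-|D|\}$ boundary links.

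Delete the marked vertices of $\mathcal H$. Then repeatedly delete any non-empty set $A$ that contains at most half of the remaining vertices and has fewer than $\gamma|A|/4$ links to the other remaining vertices. The union $D$ of these sets has at most $\gamma|D|/4+4\delta\ell$ boundary links in $\mathcal H$. While $|D|\le3\ell/4$, it has at least $\gamma|D|/3$, so
$$|D|\le48\delta\ell/\gamma\le\ell/4$$
for small $\delta_1$. The next deletion then keeps $|D|\le3\ell/4$, so the bound holds throughout.

The final graph has edge expansion at least $\gamma/4$ and degree at most four. By Cheeger's inequality for graphs, its Laplacian gap is at least $(\gamma/4)^2/8$. ∎

The last lemma builds short routes from the Gaussian rotation of Maurey and Pisier (Pisier, 1986). For Laplace noise, $\kappa(u)=-\log(2eh)-\int g_h(z)\log f(u+z)\,dz$, which is $1/h$-Lipschitz.

**Lemma 4 (Rotation routes).** *Let $f=\nu*g_h$ satisfy (2). Let $T(z)$ be the $\Phi(z)$-quantile of $\nu$, let $\zeta\sim\mathcal N(0,1)$, and let $U,U'\sim\nu$ be independent. Suppose that:*

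1. *$T$ is locally Lipschitz and $|T'(z)|\le\Lambda h(1+|z|)$, where $1\le\Lambda=O(\sqrt{\log d})$.*
2. *$\mathbb E[(\kappa\circ T)'(\zeta)^2]=O(1)$.*
3. *$\omega:=1-\mathbb E\int\sqrt{g_h(x-U)g_h(x-U')}\,dx$ is bounded away from zero.*

*Then for large $d$ there is a route with $L=O(\Lambda\sqrt{d\log d})$, $m=O(\Lambda\log d)$ and $b=2$.*

*Proof.* Take seeds $\xi,\xi'\sim\mathcal N(0,I_d)$ and put
$$\zeta_j(\theta)=\xi_j\cos\theta+\xi_j'\sin\theta,\qquad u_{t,j}=T\big(\zeta_j(\tfrac{\pi t}{2L})\big).$$
For each $\theta$, the variables $\zeta_j(\theta)$ and $\dot\zeta_j(\theta)$ are independent standard normals. The marginals and endpoints are therefore as required.

*Short steps.* For $|s-t|=1$, let $\delta_j=|u_{s,j}-u_{t,j}|/h$. Integrating along the rotation and using Minkowski's inequality gives $\|\delta_j\|_{L^8}\le C\Lambda/L$. Choose $L=\lceil C\Lambda\sqrt{8d\log d}\,\rceil$, which is at most $d$ for large $d$. The $\delta_j^2$ are then i.i.d. with $L^4$ norm at most $1/(8d\log d)$. Hence $\sum_j\delta_j^2\le1/(4\log d)$ with probability $1-O(d^{-2})$.

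Under $q_{u_t}$, the variable $\log(q_{u_t}/q_{u_s})$ is a sum of independent terms. The $j$th lies in $[-\delta_j,\delta_j]$ and has mean $\delta_j+e^{-\delta_j}-1\le\delta_j^2/2$. On the event above, the total mean is at most one. Hoeffding's inequality then bounds the probability of exceeding $2$ by $\exp(-1/(2\sum_j\delta_j^2))\le d^{-2}$.

*Separation.* For standard normals $\zeta,\zeta'$ that are jointly Gaussian with correlation $\rho\ge0$, Hermite expansion gives $\operatorname{Cov}(H(\zeta),H(\zeta'))\le\rho\operatorname{Var}H(\zeta)$. Apply this to $H(z)=\sqrt{g_h(x-T(z))}$ with $\rho=\cos(\pi|s-t|/(2L))$, and integrate over $x$. Since $1-\rho\ge(s-t)^2/L^2$,
$$\mathbb E\int\sqrt{q_{u_s}q_{u_t}}\le\big(1-\omega(1-\rho)\big)^d\le\exp\big(-\omega d(s-t)^2/L^2\big).$$
Take $m=\lceil L\sqrt{3\log d/(\omega d)}\,\rceil$, which also satisfies $m\sqrt d\ge L$.

*Constant rate.* Let $Q(\theta)=\sum_j\kappa(T(\zeta_j(\theta)))-\lambda$. By (2), $\mathbb EQ(0)^2=O(d)$. The derivative $Q'=\sum_j(\kappa\circ T)'(\zeta_j)\dot\zeta_j$ is a sum of independent centred terms, so $\mathbb EQ'(\theta)^2=O(d)$. The claim follows from $\sup_\theta|Q|\le|Q(0)|+\int_0^{\pi/2}|Q'|$. ∎
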